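# Cross-Study Balancing for Estimating Heterogeneous Treatment Effects Beyond the Doubly Robust Rate

Claude

*Autonomous unpublished manuscript*

**Summary.** Studies of the same treatment rarely assign it in the same way. We show that this heterogeneity can remove most of the bias caused by machine learning, even when treatment effects differ across studies. Suppose the propensity scores of $K$ studies are smooth functions of a common $q$-dimensional index, and their outcome regressions differ by finite-dimensional terms. If the index and the outcome regression are learned with errors $\epsilon_\phi$ and $\epsilon_\mu$, the best rate for one study is $n^{-1/2}+\epsilon_\mu\epsilon_\phi$. Under rank conditions, and with accurate membership probabilities, we prove that the minimax rate for $K$ studies is
$$n^{-1/2}+\epsilon_\mu\epsilon_\phi^{\,r},\qquad\text{where}\quad \binom{r-1+q}{q}<K\le\binom{r+q}{q}.$$
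When the studies differ by shifts in the log odds of treatment, $r=K-1$, and the usual $n^{-1/4}$ requirement on the nuisance estimates becomes $n^{-1/(2K)}$. With infinitely many such studies, even unmeasured confounding can be removed. Every study-specific effect is identified if measured covariates move the log odds by more than unmeasured ones do, and this threshold is sharp.

## 1. Introduction

Heterogeneous treatment effects (HTEs) describe who benefits from a treatment, and estimating them usually takes more data than one study provides. Many methods for combining studies assume transportability, meaning that the HTE is the same in all of them. Shyr, Ren, Patil and Parmigiani (2023) dropped this assumption. They extended the $R$-learner of Nie and Wager (2021) by linking the studies through membership probabilities. They also argued that heterogeneity in the propensity scores is useful, because it can lower the asymptotic variance in the two-study case. This raises the question of how much such heterogeneity is worth.

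When nuisance functions are fitted by machine learning (ML), the main obstacle is bias. The bias of a doubly robust estimator is a product of two nuisance errors, which leads to the familiar $n^{-1/4}$ condition (Chernozhukov et al., 2018). For a binary treatment and black-box nuisance estimates, this product cannot be improved (Balakrishnan, Kennedy and Wasserman, 2026; Jin and Syrgkanis, 2025). Known ways around it use smoothness in the covariates (Robins et al., 2008), non-Gaussian treatment noise independent of the covariates (Mackey, Syrgkanis and Zadik, 2018; Jin, Mackey and Syrgkanis, 2025), a specified likelihood (Bonhomme, Jochmans and Weidner, 2024), or a difference-in-differences structure (arXiv:2612.31778).

We show that between-study heterogeneity is another way around it, and we determine its exact value. Our contributions are as follows. 1) We construct a learner whose bias contains the $r$th power of the propensity error, where $r$ grows without bound with the number of studies. It does not need to know the link functions or the differences between the study-specific effects. 2) We obtain a quasi-oracle property and asymptotic normality under correspondingly slow nuisance rates. 3) We prove that the power $r$ is optimal, and that the gain disappears when the propensity scores are homogeneous. 4) For many studies, we find a sharp condition under which all study-specific effects are identified despite unmeasured confounding. Under a somewhat stronger condition, they can be estimated at a polynomial rate.

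Several ingredients have precedents. Treatment preference is a classical instrument (Brookhart et al., 2006). Valid instruments have been combined with polynomial extrapolation (Brinch, Mogstad and Wiswall, 2017) and with additive logistic selection (Liu et al., 2020). Interactions have served as instruments under restrictions on effect heterogeneity (Spiller et al., 2019; Ye et al., 2023). In our setting the study affects both potential outcomes directly, and the part of the confounding that was not learned may modify the effect arbitrarily. Our weights are balancing weights (Zubizarreta, 2015) that act as an approximate treatment bridge function (Cui et al., 2024). Expansions in a small error are standard for mismeasured covariates (Chesher, 1991), and shared representations are standard in multi-task learning (Tripuraneni, Jordan and Jin, 2020). To our knowledge, the rates and the identification threshold below are new.

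Section 2 introduces the model and the learner, Section 3 gives the upper and lower bounds, and Section 4 treats unmeasured confounding. Proofs are in the Appendix.

## 2. Methods

### 2.1 Problem Setup

We observe $2n$ independent copies of $(Y,X,A,S)$, where $Y$ is the outcome, $X$ the covariates, $A\in\{0,1\}$ the treatment, and $S\in\{1,\dots,K\}$ the study label, with $K\ge2$. Let $p(k\mid x)=\mathrm{pr}(S=k\mid X=x)$ and $\mu_{ak}(x)=E[Y(a)\mid X=x,S=k]$. The study-specific and overall HTEs are
$$\tau_k(x)=\mu_{1k}(x)-\mu_{0k}(x),\qquad \tau_0(x)=\sum_{k=1}^Kp(k\mid x)\tau_k(x).$$
For a known bounded function $\ell$, let $\theta_k=E[\ell(X)\tau_k(X)]$ for $k=0,\dots,K$. These summaries yield subgroup effects, gains from treatment rules, and series coefficients of $\tau_k$.

**Assumption 1 (Consistency and mean unconfoundedness within study).** $Y=Y(A)$ and $E[Y(a)\mid A,X,S]=\mu_{aS}(X)$.

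**Assumption 2 (Shared index).** $\mathrm{pr}(A=a\mid X=x,S=k)=\Lambda_{ak}\{\phi(x)\}$ for an index $\phi(x)\in\mathbb R^q$ and links $\Lambda_{ak}$ with values in $(0,1)$.

**Assumption 3 (Between-study differences).** $\mu_{ak}(x)=\mu_a(x)+v(x)^\top\beta_{ak}$, where $\beta_{a1}=0$ and $v(x)\in\mathbb R^d$ is a known basis whose first entry is 1.

The index, the links, the $\mu_a$ and the $\beta_{ak}$ are unknown. We place no smoothness or sparsity condition on $\phi$, $\mu_0$ or $\mu_1$. The differences $\tau_k-\tau_l$ can be any functions in the span of $v$, so transportability is not assumed. Our leading example is the *logit shift model*,
$$q=1,\qquad \Lambda_{1k}(z)=\operatorname{expit}(\gamma z+\lambda_k),\qquad \gamma\ne0,\quad \lambda_1,\dots,\lambda_K\ \text{distinct}.\tag{1}$$

We are given estimates $\hat\phi$, $\hat\mu_a$ and $\hat p$, fitted by any method on separate data and treated as fixed. Their errors satisfy
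$$\|\hat\phi-\phi\|_\infty\le\epsilon_\phi,\qquad \|\hat\mu_a-\mu_a\|_2\le\epsilon_\mu,\qquad \|p(k\mid\cdot)/\hat p(k\mid\cdot)-1\|_\infty\le\epsilon_p.\tag{2}$$
Write $Z=\hat\phi(X)$, scaled to lie in $[0,1]^q$, and $\Lambda_a=(\Lambda_{a1},\dots,\Lambda_{aK})^\top$.

### 2.2 Cross-Study Weighting

Shyr et al. (2023) replace the study label by its membership probability. We have to keep the label, because the treatment is informative about the study when propensity scores differ. Consider two equally likely trials with treatment probabilities $1/4$ and $3/4$, and let $Y(0)=Y(1)=1(S=2)$. The error term in Proposition 1 of their preprint then has mean $1/4$ given $A=1$, rather than zero. We therefore do not use their theorems.

To see why heterogeneity still helps, suppose for the moment that $p$ and the $\beta_{ak}$ are known. Weight the outcome residuals of treated patients in study $k$ by $w_k(x)/p(k\mid x)$. The resulting augmented estimator has conditional bias
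$$\{\mu_1(x)-\hat\mu_1(x)\}\Big[\sum_kw_k(x)\Lambda_{1k}\{\phi(x)\}-1\Big].$$
With one study, the bracket can be made to vanish at $\phi=\hat\phi$. With several, its derivatives can vanish too. In model (1), with $\zeta_k=e^{\lambda_k}$, there is an exact identity:
$$1-\sum_{k}w_k^\circ(z)\Lambda_{1k}(z')=\prod_{k}\Big\{1-\frac{\Lambda_{1k}(z')}{\Lambda_{1k}(z)}\Big\},\qquad w_k^\circ(z)=\Lambda_{1k}(z)^{-K}\prod_{l\ne k}\frac{\zeta_k}{\zeta_k-\zeta_l}.\tag{3}$$
The propensity errors of the $K$ studies multiply. For example, let the estimated propensities be $0.2$, $0.5$ and $0.8$, and let the true odds be 1.5 times the estimated odds. Ordinary inverse weighting is off by 21% on average over the studies. The weights in (3) are $(25,-32,25)/9$, and they are off by 0.5%.

Two difficulties remain. The links are unknown, and they are only seen through the inaccurate index $\hat\phi$. The $\beta_{ak}$ are also unknown, and standard estimates of them have the very bias we want to avoid. The learner below handles both.

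### 2.3 Cross-Study Balancing Learner

Fix an order $r\ge1$ and let $M=12qr^2$. Let $1/h$ be the integer part of $1/\max\{M\epsilon_\phi,(\log n/n)^{1/(2r+q)}\}$, and set
$$\rho=h^r+\epsilon_p\ \asymp\ \epsilon_\phi^{\,r}+(\log n/n)^{r/(2r+q)}+\epsilon_p.\tag{4}$$
Partition $[0,1]^q$ into cubes of side $h$, called windows, and each window into $M^q$ equal cubes, called bins. Let $D_a\in\mathbb R^K$ have entries $1(A=a,S=k)/\hat p(k\mid X)$. For $b=(b_2,\dots,b_K)$, put $b_1=0$ and define the matrix $V(x)$ by $V(x)b=(v(x)^\top b_k)_{k\le K}$. Split the sample into two folds of size $n$, and write $\mathbb P_n$ for the average over the second.

**Step 1 (Balance).** Let $\bar D_{\mathcal B}$ be the first-fold average of $D_a$ among patients with $Z$ in bin $\mathcal B$, or zero if there are none. In each window, average over its bins to form
$$g_a=M^{-q}\sum_{\mathcal B}\bar D_{\mathcal B},\qquad G_a=M^{-q}\sum_{\mathcal B}\bar D_{\mathcal B}\bar D_{\mathcal B}^\top,$$
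$$w_a=(G_a+\rho^2I)^{-1}g_a,\qquad \Omega_a=\rho^2(G_a+\rho^2I)^{-1}.$$
These are functions of $x$ through the window containing $\hat\phi(x)$.

**Step 2 (Estimate the between-study differences).** Let $H_a(x)=V(x)^\top\operatorname{diag}\{g_a(x)\}\Omega_a(x)$. Obtain $\hat\beta_a$ by solving the linear equations
$$\mathbb P_n\big[H_a(X)D_a\{Y-\hat\mu_a(X)-v(X)^\top b_S\}\big]=0$$
in $b$, and put $\hat\mu_{ak}=\hat\mu_a+v^\top\hat\beta_{ak}$.

**Step 3 (Regress).** As in the DR-learner (Kennedy, 2023), form pseudo-outcomes
$$\hat\Psi_k=\hat\mu_{1k}(X)-\hat\mu_{0k}(X)+\sum_{a=0}^1(2a-1)\,w_a(X)^\top D_a\{Y-\hat\mu_{aS}(X)\},\qquad \hat\Psi_0=\hat\Psi_S.$$
Estimate $\tau_k$ by regressing $\hat\Psi_k$ on the covariates of interest, and set $\hat\theta_k=\mathbb P_n[\ell\hat\Psi_k]$.

The weights in Step 1 depend only on the study and the window, yet they must balance all the bins of that window. This forces them to balance the true index as well. The matrix $\Omega_a$ extracts comparisons between studies that are almost free of confounding.

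## 3. Theoretical Analysis

We first define the amount of heterogeneity in the links. We then bound the error of the learner and show that its order cannot be improved. The links and $K,q,r,d$ are fixed, while everything else may vary with $n$. Constants $c,C$, and those implied by $\lesssim$, do not depend on $n$.

### 3.1 Assumptions

**Assumption 4 (Boundedness and overlap).** The quantities $Y(a)$, $v$, $\beta_{ak}$, $\hat\mu_a$ and $1/\hat p$ are bounded, and $E[v(X)v(X)^\top]\succeq cI$. Given $v(X)$, the variable $Z$ has a density of at least $c$ on $[0,1]^q$.

**Assumption 5 (Estimation accuracy).** The bounds (2) hold with $\epsilon_\phi\to0$ and $\epsilon_p\to0$.

Let $N_r=\binom{r-1+q}{q}$. Let $J_{a,r}(z)$ be the $N_r\times K$ matrix whose rows are the partial derivatives $\partial^\alpha\Lambda_a(z)^\top$ with $0\le|\alpha|<r$.

**Assumption 6 (Heterogeneity of order $r$).** The links are $C^{r+1}$ on $[-1,2]^q$, and the following hold for $a=0,1$.

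(a) $J_{a,r}(z)$ has rank $N_r$ for every $z\in[0,1]^q$.

(b) If $u\in\mathbb R^K$ and $\operatorname{diag}\{\Lambda_a(z)\}u$ lies in the row space of $J_{a,r}(z)$ for every $z\in[0,1]^q$, then $u_1=\dots=u_K$.

Part (a) ensures that balancing weights exist. Part (b) says that confounding cannot imitate a difference between studies. Both hold automatically for $r=1$.

We call the order *exact* if $J_{1,r+1}(z)$ also has rank $K$ throughout $[0,1]^q$. An exact order satisfies $N_r<K\le N_{r+1}$, so it is determined by $K$ and $q$.

**Proposition 1.** *(a) The logit shift model has exact order $K-1$.*

*(b) Let $\Lambda_{1k}(z)=\operatorname{expit}(\lambda_k+\gamma_k^\top z)$ with $z\in\mathbb R^q$. For Lebesgue-almost every choice of coefficients, Assumption 6 holds if $K\ge N_r+q$. For almost every choice, if $N_r<K\le N_{r+1}$, the links $z\mapsto\Lambda_{ak}(sz)$ have exact order $r$ for all sufficiently small $s>0$.*

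### 3.2 Results

Let $L_a(x)=E[D_a\mid X=x]$, and let $\Pi_a(z)$ be the orthogonal projection onto the null space of $J_{a,r}(z)$.

**Lemma 1.** *Under Assumptions 2 and 4–6, with probability tending to one, the following hold for all $x$ and $a$:*
$$|w_a(x)|\lesssim1,\qquad |w_a(x)^\top L_a(x)-1|\lesssim\rho,\qquad |\Omega_a(x)L_a(x)|\lesssim\rho,\qquad c\,\Pi_a\{\hat\phi(x)\}\preceq\Omega_a(x)\preceq I.$$

**Theorem 1 (Higher-order robustness).** *Under Assumptions 1–6, there are variables $\Psi_k$, bounded on the event of Lemma 1, whose conditional mean given $X$ and the first fold is exactly $\tau_k(X)$, and such that*
$$|\hat\beta_a-\beta_a|+|\hat\theta_k-\theta_k|+\{\mathbb P_n(\hat\Psi_k-\Psi_k)^2\}^{1/2}=O_p(n^{-1/2}+\epsilon_\mu\rho),\qquad k=0,\dots,K.$$
*For least squares over a convex class with any convex penalty, the fits to $\hat\Psi_k$ and to $\Psi_k$ differ by at most the same order in the empirical $L_2$ norm.*

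The last statement is a quasi-oracle property. It covers series regression, the Lasso and kernel ridge regression.

**Theorem 2 (Asymptotic normality).** *Suppose also that $\epsilon_\mu\rho=o(n^{-1/2})$, $E[\ell(X)^2]\ge c$ and $\operatorname{var}(Y\mid X,A,S)\ge c$. Let $\hat\sigma_k^2$ be the sandwich variance estimate from the equations defining $(\hat\beta_0,\hat\beta_1,\hat\theta_k)$. Then $\hat\sigma_k=O_p(1)$ and*
$$\sqrt n(\hat\theta_k-\theta_k)/\hat\sigma_k\overset{d}{\to}N(0,1).$$

Consider model (1) with a parametric membership model, as in Shyr et al. (2023), so that $\epsilon_p$ is of order $n^{-1/2}$. Theorem 2 then applies as soon as $\epsilon_\phi$ and $\epsilon_\mu$ are $o(n^{-1/(2K)})$. The required rate is $n^{-1/6}$ for three studies and $n^{-1/10}$ for five.

For the lower bound, fix the $C^{r+1}$ links, the law of $X$ and the initial estimates, with $1/4\le\hat\mu_a\le3/4$, and take $\ell=1$. Let $\mathcal P$ contain all laws with binary outcomes and $p=\hat p$ that satisfy Assumptions 1–4 and (2). We say that a target $\theta$ *cannot be estimated faster than* $s_n$ if
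$$\inf_{\hat\theta}\sup_{P\in\mathcal P}P(|\hat\theta-\theta|\ge cs_n)\ge1/4.$$

**Theorem 3 (Optimality).** *Let $\epsilon_\phi$ and $\epsilon_\mu$ be at most a sufficiently small constant.*

*(a) If the links have exact order $r$, then $(\theta_1,\dots,\theta_K)$ cannot be estimated faster than $n^{-1/2}+\epsilon_\mu\epsilon_\phi^{\,r}$.*

*(b) In the logit shift model, the overall effect $\theta_0$ cannot be estimated faster than $n^{-1/2}+\epsilon_\mu\epsilon_\phi^{K-1}$.*

*(c) Let $\Lambda_{11}$ be nonconstant on $[0,1]^q$. Suppose either that all studies have the same links, or that Assumption 3 is replaced by separate bounds $\|\mu_{ak}-\hat\mu_a\|_2\le\epsilon_\mu$. Then $\theta_0$ cannot be estimated faster than $\epsilon_\mu\epsilon_\phi$.*

By (4), the learner attains the bounds in (a) and (b) without knowing the links whenever $\epsilon_\phi\ge(\log n/n)^{1/(2r+q)}$.

If the links are known, as they are in $\mathcal P$, this restriction is unnecessary. Take $g_a=\Lambda_a(Z)$, $\Omega_a=\Pi_a(Z)$, and the minimum-norm solution of $J_{a,r}(Z)w_a=(1,0,\dots,0)^\top$. Taylor's theorem gives Lemma 1 with $\rho=\epsilon_\phi^r+\epsilon_p$, and the proof of Theorem 1 applies with $h=\epsilon_\phi$. Thus $n^{-1/2}+\epsilon_\mu\epsilon_\phi^{\,r}$ is the minimax rate.

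The improvement over the doubly robust rate begins at $K=q+2$. Part (c) shows that it needs both heterogeneous propensity scores and some relation between the outcome regressions.

## 4. Unmeasured Confounding Across Many Studies

An unmeasured confounder is an error in the index that does not shrink with $n$. Since each study in model (1) removes one more power of that error, it is natural to ask whether many studies remove it entirely.

Let $X$ now take finitely many values, called strata, each represented in every study. Any other measured covariates are held fixed, so everything below may depend on them arbitrarily. Let $U$ be unobserved, with the same conditional law given $X$ in all studies. Assume $Y=Y(A)$ and
$$\operatorname{logit}\mathrm{pr}(A=1\mid X,U,S=k)=\phi(X,U)+\lambda_k,\qquad E[Y(a)\mid A,X,U,S=k]=\mu_a(X,U)+\beta_{ak}.\tag{5}$$
Here $\phi$, $\mu_a$ and the sequence $(\lambda_k)$ are bounded. Every component of (5) is unknown, including the law of $U$. The *observables* are
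$$e_k(x)=\mathrm{pr}(A=1\mid X=x,S=k),\qquad m_{ak}(x)=E[Y\mid A=a,X=x,S=k].$$

Let $I_x$ be the smallest closed interval that contains $\phi(x,U)$ almost surely in stratum $x$. Call the model *separated* if two of these intervals are disjoint. In the sensitivity model of Rosenbaum (2002), $\phi(x,U)=\kappa(x)+\gamma U$ with $0\le U\le1$ and $\gamma\ge0$. Separation then holds if the range of $\kappa$ exceeds $\gamma$, that is, if the measured confounder is the stronger one. Comparisons of this kind are normally used to obtain bounds (Altonji, Elder and Taber, 2005). Here they give point identification.

**Theorem 4 (Identification).**

*(a) Suppose the $\lambda_k$ take infinitely many values. Any two separated models with the same observables have the same $\tau_k(x)$ for every study $k$ and stratum $x$.*

*(b) Suppose instead that, on some common open interval, $\phi(x,U)$ has a positive $C^1$ density in every stratum. For any number of studies, there is another model with the same observables, $\phi$, $\lambda_k$ and law of $U$, in which every $\tau_k(x)$ is different.*

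*(c) Consider $K$-study models with $|\phi|,|\mu_a|,|\lambda_k|\le B$ and $|\lambda_k-\lambda_l|\ge1/(BK)$ for $k\ne l$, in which two designated strata satisfy*
$$\operatorname{dist}(I_1,I_2)\ge\max(|I_1|,|I_2|)+1/B.$$
*There are $C,\omega>0$, depending only on $B$ and the number of strata, such that two such models whose observables differ by at most $\delta\le1$ satisfy*
$$\max_{k,x}|\tau_k(x)-\tilde\tau_k(x)|\le C(\delta+e^{-K})^\omega.$$

Finitely many intervals either include a disjoint pair or have a common point. Parts (a) and (b) therefore settle every configuration of the $I_x$, except when their intersection is a single point. For binary outcomes with conditional means bounded away from 0 and 1, the two models in (b) give the same law for all the data.

Part (c) says that the identified set shrinks geometrically in $K$. It also gives a rate. Suppose $Y$ is bounded and each study has of order $n/K$ patients in each stratum. A minimum-distance fit to the empirical observables then has error
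$$O_p\big[\{(K\log K/n)^{1/2}+e^{-K}\}^\omega\big],$$
which is polynomially small when $K\asymp\log n$.

## 5. Discussion

Between-study heterogeneity in treatment assignment changes the rate at which treatment effects can be estimated. Each study sees the same error in the index through a different link, and the errors can be made to cancel. The achievable order is determined by the number of studies and the dimension of the index.

The gain has costs. The weights are signed, and the constants deteriorate as the links become similar. Misspecification of Assumption 3 enters the bias at first order. The learner needs upper bounds on $\epsilon_\phi$ and $\epsilon_p$, both measured in the supremum norm. We have not examined its finite-sample performance.

Some questions remain open. With unknown links and a very accurate index, we do not know whether the middle term in (4) is necessary. Theorem 4 relies on the additive logistic form, its part (c) uses a wider gap than identification requires, and its exponent $\omega$ is not explicit.

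## Appendix

### Proof of (3) and Proposition 1

Changing the signs of all coefficients exchanges the two arms, so it suffices to treat $a=1$.

**Identity (3).** Put $t=e^{\gamma z}$ and $t'=e^{\gamma z'}$, so that $\Lambda_{1k}(z')=\zeta_kt'/(1+\zeta_kt')$. These $K$ functions have distinct poles. They therefore form a basis of the space of functions
$$t'Q(t')\Big/\prod_l(1+\zeta_lt'),\qquad \deg Q<K.\tag{6}$$
The product in (3) equals $(1-t'/t)^K/\prod_l(1+\zeta_lt')$, so one minus this product belongs to the space. Comparing residues at $t'=-1/\zeta_k$ gives the coefficients $w_k^\circ$.

**Part (a).** No nonzero function of the form (6) has a zero of order $K$ at $t>0$. Hence $J_{1,K}$ is invertible and $J_{1,K-1}$ has rank $K-1$. The null vector of $J_{1,K-1}(z)$ corresponds to $Q(t')=(t'-t)^{K-1}$. By residues, its $k$th entry is proportional to
$$(1+\zeta_kt)^{K-1}\Big/\Big\{\zeta_k\prod_{l\ne k}(\zeta_k-\zeta_l)\Big\}.$$
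A vector $u$ as in Assumption 6(b) thus satisfies
$$\sum_k\frac{u_k(1+\zeta_kt)^{K-2}}{\prod_{l\ne k}(\zeta_k-\zeta_l)}=0$$
for all $t$ in an interval. The coefficients of $1,t,\dots,t^{K-2}$ give $K-1$ independent equations of Vandermonde type. Their solution space is one-dimensional and contains the constant vectors, so $u$ is constant.

**Part (b), ranks.** With $y_k=\Lambda_{1k}(z)$, we have $\partial^\alpha\Lambda_{1k}(z)=y_k\gamma_k^\alpha P_{|\alpha|}(y_k)$, where $P_0=1$ and $P_j$ is a polynomial of degree exactly $j$. The functions $\gamma^\alpha P_{|\alpha|}(y)$ on $\mathbb R^{q+1}$ are linearly independent. For almost all coefficients, $J_{1,r}(0)$ and $J_{1,r+1}(0)$ therefore have maximal rank, and this persists on a small cube $[0,s]^q$.

For the whole cube, $J_{1,r}(z)$ has rank below $N_r$ only if a nontrivial combination of $N_r$ of these functions vanishes at all $K$ points $(\gamma_k,y_k)$. Such arrays of points form a semialgebraic set of dimension at most $N_r-1+Kq$. Since $\lambda_k=\operatorname{logit}y_k-\gamma_k^\top z$, letting $z$ vary adds at most $q$ dimensions. The total is less than $K(q+1)$ when $K\ge N_r+q$, so the exceptional coefficients form a null set.

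**Part (b), Assumption 6(b).** Let $u$ be as in that assumption. Choose any two studies $k,l$ and $N_r-1$ others. The determinant with columns
$$\big(u_i,\ \{\gamma_i^\alpha P_{|\alpha|}(y_i)\}_{|\alpha|<r}\big)$$
vanishes for all $z$ in a cube. Almost all slopes are linearly independent over the rationals. The functions $e^{\gamma_i^\top z}$, and hence the $y_i$, are then algebraically independent. So the determinant is the zero polynomial in the $y_i$.

Expand it in the basis $\prod_iP_{j_i}(y_i)$. Take $j_k=j_l=0$, and for each $1\le j<r$ let exactly $\binom{j+q-1}{j}$ of the other indices equal $j$. The corresponding coefficient is the block diagonal determinant
$$\pm(u_k-u_l)\prod_{j=1}^{r-1}\det(\gamma_i^\alpha)_{|\alpha|=j,\ j_i=j}.$$
The product is nonzero for almost all slopes, so $u_k=u_l$. $\square$

### Proof of Lemma 1

We drop the subscript $a$. Each bin has probability at least $ch^q$, and $nh^q\ge h^{-2r}\log n$. Apply Chernoff's bound to the bin counts, Hoeffding's inequality within bins, and a union bound. With probability tending to one, $|\bar D_{\mathcal B}-E[D\mid Z\in\mathcal B]|\lesssim h^r$ for all bins. Since $|L(x)-\Lambda\{\phi(x)\}|\lesssim\epsilon_p$, on this event
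$$\big|\bar D_{\mathcal B}-E[\Lambda\{\phi(X)\}\mid Z\in\mathcal B]\big|\lesssim\rho.\tag{7}$$

Fix a window. Enlarge it by $\epsilon_\phi$ on every side, and let $\|\cdot\|_+$ denote the supremum over the enlarged cube. This cube contains $\phi(x)$ whenever $\hat\phi(x)$ lies in the window.

Let $Q$ be a polynomial of degree less than $r$, with $|Q|$ maximal on the enlarged cube at $z^*$. Markov's polynomial inequality gives $\|\partial_jQ\|_+\le2r^2\|Q\|_+/h$. Some bin $\mathcal B$ lies within $\epsilon_\phi$ of $z^*$. For $Z\in\mathcal B$, each coordinate of $\phi(X)-z^*$ is at most $h/M+2\epsilon_\phi\le3h/M$ in absolute value. By the choice of $M$, $|Q\{\phi(X)\}-Q(z^*)|\le\|Q\|_+/2$. Therefore
$$\|Q\|_+\le2\max_{\mathcal B}\big|E[Q\{\phi(X)\}\mid Z\in\mathcal B]\big|.\tag{8}$$
This holds whatever the distribution of the error $\phi-\hat\phi$.

For $u\in\mathbb R^K$ and $s\in\mathbb R$, put $F=u^\top\Lambda-s$ and $\Delta(u,s)^2=M^{-q}\sum_{\mathcal B}(u^\top\bar D_{\mathcal B}-s)^2$. On the enlarged cube, $F$ is within $Ch^r|u|$ of its Taylor polynomial of degree $r-1$. Thus (7) and (8) give
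$$\Delta(u,s)\lesssim\|F\|_++\rho|u|,\qquad |u^\top L(x)-s|\lesssim\Delta(u,s)+\rho|u|,\tag{9}$$
for every $x$ with $\hat\phi(x)$ in the window.

By Assumption 6(a) and compactness, there is a bounded $u$ with $J_r(z)u=(1,0,\dots,0)^\top$ at the center $z$ of the window. It satisfies $\|u^\top\Lambda-1\|_+\lesssim h^r$. The vector $w$ minimizes $\Delta(\cdot,1)^2+\rho^2|\cdot|^2$, so the minimum is $O(\rho^2)$. Hence $|w|\lesssim1$, and (9) gives $|w^\top L(x)-1|\lesssim\rho$.

Clearly $\Omega\preceq I$. For a unit vector $y$ and $u=\Omega y$,
$$\Delta(u,0)^2+\rho^2|u|^2=u^\top(G+\rho^2I)u=\rho^2y^\top\Omega y\le\rho^2.$$
By (9), $|y^\top\Omega L(x)|\lesssim\rho$.

Finally, let $u=\Pi\{\hat\phi(x)\}y$. Then $\|u^\top\Lambda\|_+\lesssim h^r|u|$, so $u^\top(G+\rho^2I)u\lesssim\rho^2|u|^2$. By the Cauchy–Schwarz inequality,
$$|u|^4=(y^\top u)^2\le y^\top(G+\rho^2I)^{-1}y\cdot u^\top(G+\rho^2I)u\lesssim(y^\top\Omega y)|u|^2.$$
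This proves $\Omega\succeq c\,\Pi\{\hat\phi(x)\}$. $\square$

### Proof of Theorem 1

Condition on a first fold for which (7) holds. Let $R_a=Y-\hat\mu_a(X)-v(X)^\top\beta_{aS}$. Assumptions 1 and 3 give
$$E[D_aR_a\mid X]=L_a(X)\{\mu_a(X)-\hat\mu_a(X)\}.\tag{10}$$

**Between-study differences.** Put $\hat\Gamma_a=\mathbb P_n[H_a\operatorname{diag}(D_a)V]$, with expectation $\Gamma_a$. Step 2 reads
$$\hat\Gamma_a(\hat\beta_a-\beta_a)=\mathbb P_n[H_aD_aR_a].$$
The summands are bounded. By (10) and Lemma 1, the right side is $O_p(n^{-1/2}+\epsilon_\mu\rho)$. Also $\hat\Gamma_a-\Gamma_a=O_p(n^{-1/2})$.

Both $g_a(X)$ and $L_a(X)$ are within $C(h+\rho)$ of $\Lambda_a(Z)$. Lemma 1 therefore gives
$$b^\top\Gamma_ab\ge cE\big|\Pi_a(Z)\operatorname{diag}\{\Lambda_a(Z)\}V(X)b\big|^2-C(h+\rho)|b|^2.$$
The map $\Pi_a$ is continuous by Assumption 6(a). By Assumption 6(b), the quadratic form $\int|\Pi_a(z)\operatorname{diag}\{\Lambda_a(z)\}u|^2dz$ is positive definite on $\{u:u_1=0\}$. Conditioning on $v(X)$ and using Assumption 4 shows that the expectation above is at least $cE|V(X)b|^2\gtrsim|b|^2$. Thus $\Gamma_a^{-1}$ is bounded for large $n$, and the bound on $\hat\beta_a$ follows.

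**Pseudo-outcomes.** Let $\Psi_k^*$ be $\hat\Psi_k$ with the true $\beta_a$ in place of $\hat\beta_a$. By (10), for every $k=0,\dots,K$,
$$E[\Psi_k^*\mid X]-\tau_k(X)=\sum_a(2a-1)(w_a^\top L_a-1)(\mu_a-\hat\mu_a)=:\operatorname{bias}(X).$$
Lemma 1 gives $\|\operatorname{bias}\|_2\lesssim\epsilon_\mu\rho$. Set $\Psi_k=\Psi_k^*-\operatorname{bias}(X)$. Since the pseudo-outcome is affine in the coefficients,
$$\hat\Psi_k=\Psi_k^*+\sum_aW_a^\top(\hat\beta_a-\beta_a)\tag{11}$$
for bounded functions $W_a$ of $(X,A,S)$. Markov's inequality now gives the bound on $\mathbb P_n(\hat\Psi_k-\Psi_k)^2$. The bound on $\hat\theta_k$ follows because $\mathbb P_n[\ell\Psi_k]-\theta_k=O_p(n^{-1/2})$.

If $\hat f$ and $f$ are the two penalized fits, adding their optimality inequalities gives
$$\mathbb P_n(\hat f-f)^2\le\mathbb P_n[(\hat f-f)(\hat\Psi_k-\Psi_k)].$$
The Cauchy–Schwarz inequality completes the proof. $\square$

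### Proof of Theorem 2

Keep the same conditioning. Put $t_a=E[\ell W_a]$ and
$$\varphi=\ell\Psi_k^*+\sum_at_a^\top\Gamma_a^{-1}H_aD_aR_a.$$
By (11) and the expansion of $\hat\beta_a$, we have $\hat\theta_k=\mathbb P_n\varphi+o_p(n^{-1/2})$. The variable $\varphi$ is bounded, and $E\varphi=\theta_k+O(\epsilon_\mu\rho)$.

On $\{A=1\}$, the coefficient of $Y$ in $\varphi$ is $(\ell w_1^\top+t_1^\top\Gamma_1^{-1}H_1)D_1$. By Lemma 1, this variable has conditional mean $\ell(X)+O(\rho)$ given $X$. Jensen's inequality and the lower bound on $\operatorname{var}(Y\mid X,A,S)$ then give $\operatorname{var}(\varphi)\gtrsim1$. Lindeberg's theorem applies.

The sandwich estimate is the sample variance of $\varphi$ with $\beta_a$, $t_a$ and $\Gamma_a$ replaced by their estimates. This replacement changes $\varphi$ by $o_p(1)$ uniformly, so $\hat\sigma_k^2/\operatorname{var}(\varphi)\to1$ in probability. $\square$

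### Proof of Theorem 3

**The term $n^{-1/2}$.** Take $\phi=\hat\phi$ and $\mu_{ak}=\hat\mu_a$, and compare this law with the one that adds $cn^{-1/2}$ to $\mu_{12}$. The Kullback–Leibler divergence between the samples is $O(c^2)$, while $\theta_2$ and $\theta_0$ change by order $n^{-1/2}$. Le Cam's two-point bound applies.

**Mixtures.** For the other terms we mix over a fine partition, as in Balakrishnan et al. (2026) and Jin and Syrgkanis (2025). Write $\epsilon=\epsilon_\phi$. The law of $X$ is atomless, so its space can be split into $m$ cells of equal probability. Give the cells independent uniform labels from a finite set $\mathcal G\subset[-1,1]^q$, and let $s(x)$ be the label of the cell containing $x$.

Under both hypotheses, let $\phi(x)=\hat\phi(x)+\epsilon s(x)$ and $\mu_{0k}=\hat\mu_0$. Under the first, $\mu_{1k}=\hat\mu_1$. Under the second, $\mu_{1k}(x)=\hat\mu_1(x)+\xi_k\{\hat\phi(x),s(x)\}$, where $|\xi_k|\le\epsilon_\mu$ and
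$$\sum_{s\in\mathcal G}\Lambda_{1k}(z+\epsilon s)\,\xi_k(z,s)=0\qquad\text{for all }k,z.\tag{12}$$

If the $X_i$ fall in distinct cells, their labels are independent. By (12), the two mixtures then give the same conditional law to the sample. Their total variation distance is therefore at most $2n^2/m$. Each $\theta_k$ is constant under the first prior and has variance $O(1/m)$ under the second. Since $m$ can be arbitrarily large, it suffices to separate the prior means.

**Part (a).** Take $\mathcal G=\{0,1/r,\dots,1\}^q$. No nonzero polynomial of degree at most $r$ vanishes on $\mathcal G$. Taylor's theorem and exactness of the order give, for small $\epsilon$ and all $u\in\mathbb R^K$,
$$\max_{s\in\mathcal G}|u^\top\Lambda_1(z+\epsilon s)|\ge c\epsilon^r|J_{1,r+1}(z)u|-C\epsilon^{r+1}|u|\gtrsim\epsilon^r|u|.$$
So the matrix $\{\Lambda_{1k}(z+\epsilon s)\}_{k,s}$ has a right inverse of norm $O(\epsilon^{-r})$, continuous in $z$.

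Fix a study $l$ and a number $t>0$. Using this inverse, we can solve (12) in the form
$$\xi_k(z,s)=\xi(z,s)+t\,1(k=l),\qquad|\xi|\lesssim t\epsilon^{-r}.$$
Take $t=c\epsilon_\mu\epsilon^r$, so that $|\xi_k|\le\epsilon_\mu$. The studies differ only by constants, so Assumption 3 holds. For any study $k\neq l$, the contrast $\theta_l-\theta_k$ differs by exactly $t$ between the hypotheses.

**Part (b).** Use the same construction with $r=K-1$, and let $l$ be the study with the second largest $\zeta_l$. Then $w_l^\circ<0$. By (3), $\sum_kw_k^\circ(z)\Lambda_{1k}(z+\epsilon s)=1+O(\epsilon^K)$. Multiplying (12) by $w_k^\circ(z)$ and summing over $k$ gives
$$\operatorname{ave}_s\xi(z,s)=-t\,w_l^\circ(z)\operatorname{ave}_s\Lambda_{1l}(z+\epsilon s)+O(t\epsilon)\ge-Ct\epsilon.$$
The prior mean of $\theta_0$ thus increases by at least $t\{\mathrm{pr}(S=l)-C\epsilon\}\gtrsim t$.

**Part (c).** Let $e$ be a coordinate direction along which $\Lambda_{11}$ is not constant, and take $\mathcal G=\{e,-e\}$. Put $d_k(z)=\Lambda_{1k}(z-\epsilon e)-\Lambda_{1k}(z+\epsilon e)$ and
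$$\xi_k(z,\pm e)=\pm\epsilon_\mu\operatorname{sign}\{d_k(z)\}\Lambda_{1k}(z\mp\epsilon e).$$
Then (12) holds and $\operatorname{ave}_s\xi_k=\epsilon_\mu|d_k|/2$. Since $E|d_1(Z)|\gtrsim\epsilon$, the prior mean of $\theta_0$ increases by at least $c\epsilon_\mu\epsilon$. If the links coincide, so do the $\xi_k$, and Assumption 3 holds. $\square$

### Proof of Theorem 4

We treat $Y(1)$. The argument for $Y(0)$ follows by changing the signs of $\phi$ and $\lambda_k$.

Let $T=e^{\phi(X,U)}$ and $z_k=-e^{-\lambda_k}$, and write $E_x$ for expectation in stratum $x$. For complex $z$, define
$$\psi_x(z)=E_x\Big[\frac T{T-z}\Big],\qquad \chi_x(z)=\frac1{\psi_x(z)}E_x\Big[\frac{\mu_1(x,U)\,T}{T-z}\Big].$$
The function $\psi_x$ maps the upper half-plane $\mathbb H$ into itself, and maps $(-\infty,0)$ increasingly onto $(0,1)$. Outside the interval $e^{I_x}$, its only zero is a simple zero at infinity. Both functions are therefore holomorphic on the Riemann sphere minus $e^{I_x}$. By (5),
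$$e_k(x)=\psi_x(z_k),\qquad m_{1k}(x)=\beta_{1k}+\chi_x(z_k),\qquad E[Y(1)\mid X=x,S=k]=\beta_{1k}+\chi_x(0).\tag{13}$$
Multiplying $T$ and all the $z_k$ by one positive constant leaves the model unchanged. We call this rescaling. We will also use
$$\frac{\psi_x(z)-\psi_x(z')}{z-z'}=E_x\Big[\frac{T}{(T-z)(T-z')}\Big],\tag{14}$$
where the left side means $\psi_x'(z)$ if $z'=z$.

**Lemma 2.** *Consider two separated models. Suppose that for each $z$ in a set with an accumulation point in $(-\infty,0)$, there is $\tilde z<0$ with $\psi_x(z)=\tilde\psi_x(\tilde z)$ for all $x$. Then, after rescaling, $\tilde\psi_x=\psi_x$ for all $x$.*

*Proof.* We first show that $\psi=(\psi_x)_x$ embeds $\mathbb H$ as a closed complex curve in a product of half-planes.

For $z,z'\in\mathbb H$, the continuous argument of $1/\{(t-z)(t-z')\}$ decreases strictly from $2\pi$ to $0$ as $t$ runs over $\mathbb R$. On one of two disjoint compact intervals it must therefore vary by less than $\pi$. In that stratum, the integrand in (14) lies in an open half-plane whose boundary passes through the origin, so its expectation is nonzero. Hence $\psi$ is injective and has nonzero derivative.

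Every point of $\mathbb R\cup\{\infty\}$ lies outside some $e^{I_x}$, and $\operatorname{Im}\psi_x(z)\to0$ as $z$ approaches that point. Hence $\psi$ is proper. Its image is thus a closed complex submanifold, and the same holds for $\tilde\psi$.

Fix a stratum $x$, and let $\Theta=\tilde\psi_x^{-1}\circ\psi_x$ on $(-\infty,0)$. This is a real-analytic bijection of $(-\infty,0)$ with positive derivative. By the identity theorem, $\tilde\psi\circ\Theta=\psi$ there. This equality extends to a small complex disc around $-1$, whose upper half $\Theta$ maps into $\mathbb H$.

The analytic subset $\psi^{-1}\{\tilde\psi(\mathbb H)\}$ of $\mathbb H$ thus has interior points, so it is all of $\mathbb H$. By symmetry the two curves coincide. Then $\tilde\psi^{-1}\circ\psi$ is an automorphism of $\mathbb H$ that continues $\Theta$, so $\Theta$ is a Möbius map. As an increasing bijection of $(-\infty,0)$, it fixes $0$ and $\infty$. Therefore $\Theta(z)=cz$ with $c>0$. $\square$

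**Part (a).** By Lemma 2 we may assume $\tilde\psi_x=\psi_x$. Then $\tilde z_k=z_k$, and Stieltjes inversion gives $\tilde I_x=I_x$.

Put $\Delta_x=\chi_x-\tilde\chi_x$. By (13), $\Delta_x(z_k)=\tilde\beta_{1k}-\beta_{1k}$ for every $x$. The identity theorem shows that the $\Delta_x$ agree wherever two of them are defined. By separation, their domains cover the sphere. They therefore form one holomorphic function on the sphere, which is constant. So $\Delta_x(0)=\tilde\beta_{1k}-\beta_{1k}$, and by (13) the two models have the same $E[Y(1)\mid X=x,S=k]$.

**Part (b).** Let $\nu_x(dt)=t\,\mathrm{pr}(T\in dt\mid X=x)$. On a common open interval, each $\nu_x$ has a positive $C^1$ density $f_x$. Choose a nonzero smooth $f\ge0$ with compact support in that interval. Put $F(z)=\int f(s)(s-z)^{-1}ds$ and
$$\xi_x(t)=\mathrm{p.v.}\!\int\frac{f(s)\,ds}{s-t}+\frac{f(t)}{f_x(t)}\,\mathrm{p.v.}\!\int\frac{\nu_x(ds)}{s-t},$$
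where the second term is zero off the support of $f$. Both terms, and their versions with truncated integrals, are uniformly bounded.

Integrate the identity
$$\frac1{(s-z)(t-z)}=\frac1{s-t}\Big(\frac1{t-z}-\frac1{s-z}\Big)$$
against $f(s)\,ds\,\nu_x(dt)$ over $|s-t|>\varepsilon$, and let $\varepsilon\to0$. This gives
$$F(z)\psi_x(z)=E_x[\xi_x(T)\,T/(T-z)].$$

For any $c\ne0$, replace $\mu_1$ by $\mu_1+c\,\xi_X(T)$ and $\beta_{1k}$ by $\beta_{1k}-cF(z_k)$. Each $\chi_x$ increases by $cF$, so the observables do not change. Each $\tau_k(x)$ changes by $c\{F(0)-F(z_k)\}$. This is nonzero because $F$ is strictly increasing on $(-\infty,0]$.

For part (c) we need a quantitative version of the identity theorem. Below, $\omega>0$ may decrease from one use to the next.

**Lemma 3.** *Let $z_1,\dots,z_K$ lie in a fixed compact real interval $\mathcal I$, at mutual distances at least $c/K$, and let $e^{-K}\le\eta\le1$. The constants below do not depend on $K$, $\eta$, the points or the functions.*

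*(i) Let $O\supset\mathcal I$ be a fixed connected open subset of the sphere. If $F$ is holomorphic on $O$, $|F|\lesssim1$ and $|F(z_k)|\lesssim\eta$ for all $k$, then $|F|\lesssim\eta^\omega$ on any fixed compact subset of $O$.*

*(ii) Let $\mathcal D_1,\mathcal D_2$ be fixed disjoint closed discs that miss $\mathcal I$. Let $F_i$ be holomorphic on the sphere minus $\mathcal D_i$, with $|F_i|\lesssim1$. If $|F_1(z_k)-F_2(z_k)|\lesssim\eta$ for all $k$, then $F_1$ is within $C\eta^\omega$ of a constant on $\mathcal I$.*

*Proof.* (i) Cover $\mathcal I$ by finitely many intervals of length $s$, with $s$ so small that the concentric closed discs of radius $5s$ lie in $O$. One interval contains at least $c_1K$ points. For any $1\le m\le c_1K$, we can choose $m$ of them at mutual distances at least $c_2/m$.

Interpolate $F$ at these points. On the concentric disc of radius $s$, the absolute values of the Lagrange polynomials sum to at most $(4sm/c_2)^{m-1}/(m-1)!\le C^m$. Hermite's remainder formula on the circle of radius $5s$ bounds the interpolation error by $C2^{-m}$. Thus $|F|\lesssim C^m\eta+2^{-m}$ on the small disc.

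Take $m$ to be a small multiple of $\log(1/\eta)$, which is allowed because $\eta\ge e^{-K}$. (If this multiple is below one, the claim is trivial.) We get $|F|\lesssim\eta^\omega$ on the small disc. The three-circles theorem along a chain of discs extends the bound to compact subsets of $O$.

(ii) By (i), $F_1-F_2=O(\eta^\omega)$ on compact sets that miss both discs. After a Möbius change of variable, $F_1$ is holomorphic on $|w|<R$ and $F_2$ on $|w|>1/R$, including infinity, for some $R>1$. The Taylor coefficients of $F_1$ of positive index are then Laurent coefficients of $F_1-F_2$. Cauchy's estimates on a circle of radius close to $R$ prove the claim. $\square$

**Part (c).** Suppose the claim fails. Then there is a sequence of pairs of models for which the error exceeds $j\eta_j^{1/j}$, where $\eta_j=\delta_j+e^{-K_j}$. By (13) the errors are bounded, so $\eta_j\to0$. We show that the error is $O(\eta_j^\omega)$ along a subsequence, for a fixed $\omega>0$. This is a contradiction. We drop the index $j$.

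*Step 1: the two models have the same limit.* Pass to a subsequence along which the laws of $T$ and $\tilde T$ in each stratum converge weakly, the endpoints of the intervals converge, and the sets $\{z_k\}$ converge in the Hausdorff metric. The $z_k$ lie in a fixed compact interval $\mathcal I\subset(-\infty,0)$. They are $c/K$ apart and $K\to\infty$, so the limit set is infinite. The limiting laws therefore satisfy the hypothesis of Lemma 2. After a fixed rescaling of the second model, they coincide.

The limiting intervals $I_x$ and $\tilde I_x$ both contain the support of the common limit law, so they intersect. If the limit $I_1$ met the limit $\tilde I_2$, we would have
$$|I_1|<\operatorname{dist}(I_1,I_2)\le|\tilde I_2|<\operatorname{dist}(\tilde I_1,\tilde I_2)\le|I_1|,$$
which is impossible. The same applies to $\tilde I_1$ and $I_2$. Thus $I_1\cup\tilde I_1$ and $I_2\cup\tilde I_2$ are disjoint intervals. Choose disjoint closed discs $\mathcal D_1,\mathcal D_2$ in the right half-plane, with real centers, that contain the exponentials of these intervals in their interiors. Choose slightly smaller concentric discs $\mathcal D_1',\mathcal D_2'$ with the same property.

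*Step 2: the study preferences nearly agree.* Let $x\in\{1,2\}$. A diameter of a disc subtends an angle less than $\pi/2$ at any exterior point. By (14), far enough along the sequence, $\psi_x$, $\tilde\psi_x$ and their common uniform limit are injective outside $\mathcal D_x'$; this fact goes back to Thale (1956).

By Hurwitz's theorem, $\Theta_x=\tilde\psi_x^{-1}\circ\psi_x$ is eventually defined on a neighborhood of the closed exterior of $\mathcal D_x$, and it converges to the identity. It is injective and fixes $0$ and $\infty$. Hence $F_x(z)=\Theta_x(z)/z$ is holomorphic outside $\mathcal D_x$, and it tends uniformly to 1 by the maximum principle.

The derivative of $\tilde\psi_x$ is bounded below on compact subsets of the negative axis. Since the observables agree within $\delta$, we get $\Theta_x(z_k)=\tilde z_k+O(\delta)$. So $F_1-F_2=O(\delta)$ at the points $z_k$. By Lemma 3(ii), $\tilde z_k/z_k=F_1(z_1)+O(\eta^\omega)$ for all $k$. Rescale the second model by the factor $1/F_1(z_1)$, which tends to 1. We then have $\tilde z_k=z_k+O(\eta^\omega)$.

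*Step 3: the effects nearly agree.* Wherever the argument of $t-z$ varies by at most $\pi/2$ over $t\in e^{I_x}$, we have $|\chi_x(z)|\le\sqrt2B$. So $\Delta_x=\chi_x-\tilde\chi_x$ is uniformly bounded outside $\mathcal D_x$ for $x=1,2$. For every $x$, both $\chi_x$ and $\tilde\chi_x$ are uniformly bounded on a fixed half-plane $\operatorname{Re}z<c$ with $c>0$. By (13) and Step 2,
$$\Delta_x(z_k)=\tilde\beta_{1k}-\beta_{1k}+O(\eta^\omega)\qquad\text{for all }x,k.$$

Lemma 3(ii), applied to $\Delta_1$ and $\Delta_2$, shows that all these values are within $C\eta^\omega$ of one bounded constant $c_*$. Lemma 3(i), applied to $\Delta_x-c_*$, gives $\Delta_x(0)=c_*+O(\eta^\omega)$ for every $x$. Therefore
$$\beta_{1k}+\chi_x(0)-\{\tilde\beta_{1k}+\tilde\chi_x(0)\}=O(\eta^\omega).$$
By (13), this is the difference between the two values of $E[Y(1)\mid X=x,S=k]$. The same argument applies to $Y(0)$ along a further subsequence, which gives the contradiction. $\square$
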